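# The Optimal Rate for Finding Nash Equilibria of Random Quantum Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasconcelos et al. showed that $O(d/\epsilon)$ gradient calls suffice to solve any quantum zero-sum game with $d$ qubits per player, and studied random games numerically. We determine the average-case complexity, including its leading constant. For a Gaussian payoff observable and $d\to\infty$, the number of gradient calls that is necessary and sufficient to shrink the initial duality gap by a factor $\epsilon$ is
$$\left(\frac1{\ln(\pi^2/8)}+\frac2{\ln 3}+o(1)\right)\ln\frac1\epsilon\;\approx\;6.58\,\ln\frac1\epsilon .$$
The lower bound holds for all adaptive randomized algorithms. We also prove that the last iterate of the Optimistic Matrix Extra-Gradient algorithm converges linearly on these games, at a rate independent of $d$ and down to every accuracy. Both results come from the curvature of the spectraplex, which is usually regarded as the obstacle to linear convergence.

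## 1 Introduction

### 1.1 Motivation

In a quantum zero-sum game, Alice and Bob send $d$-qubit states $\alpha$ and $\beta$ to a referee, and Bob pays Alice $\mathrm{Tr}[U(\alpha\otimes\beta)]$ in expectation. Improving on Jain and Watrous [2], Vasconcelos et al. [1] showed that Optimistic Matrix Multiplicative Weights Update (OMMWU) finds an $\epsilon$-Nash equilibrium with $O(d/\epsilon)$ gradient calls.

Their paper closes with two further observations. Experiments suggest that the quadratic speedup persists on random games. Also, the $\log(1/\epsilon)$ rates known for classical games rely on the simplex being a polytope, so they may have no quantum counterpart. We show that on random games the non-polyhedral geometry is what produces a logarithmic rate.

### 1.2 Prior Work

Optimistic gradient descent–ascent converges linearly on each classical game, at a game-dependent rate [5]. With only logarithmic dependence on the dimension allowed, the deterministic worst-case complexity of classical games is $\tilde\Theta(\epsilon^{-2/3})$ [9, 10].

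The closest work on quantum games is by Su, Vlatakis-Gkaragkounis and Xiong. They prove linear convergence, with game-dependent constants, when some equilibrium has full rank [3]. They also give one-qubit games on which the Euclidean and entropic optimistic methods converge only polynomially [4]. For semidefinite programs, strict complementarity gives local linear convergence with instance-dependent constants [6, 7]. None of these results gives a dimension-free rate for a typical game, whose equilibrium has about half rank (Lemma 8).

Average-case analyses exist for unconstrained quadratics [11] and for linear programs, where the iteration bounds are polynomial in the dimension [8]. The value of a random classical game [12] and the rank of a random semidefinite program [13] have also been studied. We ask:

> **How many gradient calls does a typical quantum zero-sum game require?**

### 1.3 Our Contributions and Methodology

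We draw the Pauli coefficients of $U$ independently:
$$U=4^{-d}\sum_{P,Q}g_{PQ}\,P\otimes Q,\qquad g_{PQ}\sim\mathcal N(0,1). \tag{1}$$
This is the Gaussian unitary ensemble (GUE). The referee measures in a Haar-random basis, and $\|U\|_\infty\to2$. The maximally mixed states already have duality gap $(4+o(1))2^{-d}$, so we measure accuracy in units of $2^{-d}$. Put
$$\kappa=\frac8{\pi^2},\qquad c_*=\frac1{\ln(1/\kappa)}+\frac2{\ln3}=6.58\ldots$$

**Theorem 1 (Main Result).** *For every $\delta>0$ there is $\epsilon_0>0$ such that the following holds for each fixed $\epsilon\in(0,\epsilon_0)$, as $d\to\infty$.*

*(a) Some algorithm makes at most $(c_*+\delta)\ln(1/\epsilon)$ gradient calls and, with probability tending to $1$, outputs states with duality gap at most $\epsilon2^{-d}$.*

*(b) Every randomized algorithm that makes at most $(c_*-\delta)\ln(1/\epsilon)$ gradient calls does so with probability tending to $0$.*

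At this accuracy, the guarantee of OMMWU is $O(d\,2^d/\epsilon)$ calls. Our second theorem covers all accuracies simultaneously. It concerns Optimistic Matrix Extra-Gradient (OMEG), the Frobenius-norm member of the hierarchy in [1].

**Theorem 2 (OMEG Iteration Complexity).** *There are absolute constants $c,C>0$ such that, for all large $d$, the following holds with probability at least $1-e^{-c4^d}$. The game has a unique Nash equilibrium. The $t$-th iterate of OMEG, run from the maximally mixed states with step size $1/9$, has duality gap at most $C2^{-d/2}e^{-ct}$ for every $t$.*

**Methodology.** We use Gaussian conditioning as in approximate message passing [14, 15, 16]. The orthogonal martingale increments in our algorithm follow Montanari [17]. Our lower bound is in the spirit of optimality results for estimation [18] and principal component analysis [19]. Theorem 2 follows the standard route from an error bound to linear convergence [20, 5]. The error bound itself is a quantitative form of the dimension count behind generic nondegeneracy in semidefinite programming [21].

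**Proof Insights.** Each gradient call reveals a fresh GUE matrix, and an optimal strategy is essentially the positive part of a weighted sum of these matrices. Taking the positive part of a matrix damps small random perturbations. As a result, the unknown share of the equilibrium shrinks by a factor $\kappa$ per call in mean square, and no algorithm does better.

Once the distance is $\sqrt\epsilon$, a move along the tangent space of the spectraplex violates positivity by only $O(\epsilon)$. The remaining task is then linear, with $\frac34 4^d$ unknowns and $\frac14 4^d$ equations. Its squared residual falls by a factor $3$ every two calls. These two regimes give the two terms of $c_*$. For the simplex, the analogues of both contraction factors equal $1$.

**Future Work.** Our proofs use the Gaussian law (1), so they do not cover the finite-outcome random POVMs sampled in [1].

**Conjecture 1.** *Theorem 1 holds with the same $c_*$ when the referee performs a Haar-random two-outcome projective measurement with equal ranks and utilities $\pm1$.*

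### 1.4 Paper Organization

Section 2 gives preliminaries. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bound and Section 6 proves Theorem 2. Two probabilistic lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Random Quantum Zero-Sum Games

Let $N=2^d$ and $D=N^2$. Let $\mathcal E$ be the $D$-dimensional real space of Hermitian $N\times N$ matrices. Write $\mathrm{tr}=\mathrm{Tr}/N$ and $\langle X,Y\rangle=\mathrm{tr}(XY)$, with norm $\|\cdot\|$. The Pauli strings are an orthonormal basis, and the operator norm satisfies $\|X\|_\infty\le\sqrt N\|X\|$. We write $X=X_+-X_-$ for the positive and negative parts. The map $X\mapsto X_+$ is the projection onto the positive cone, so it is $1$-Lipschitz.

Let $G:\mathcal E\to\mathcal E$ have entries $g_{PQ}/N$ in the Pauli basis. A *gradient call* at $(\alpha,\beta)$ returns the feedback of [1],
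$$\mathcal F(\alpha,\beta)=(G\beta,\,-G^\top\alpha).$$
We rescale strategies to $X=N\alpha$ and $Y=N\beta$, which lie in $\mathcal S=\{X\succeq0:\mathrm{tr}X=1\}$. The duality gap is then $\Gamma(X,Y)/N$, where
$$\Gamma(X,Y)=\lambda_{\max}(GY)+\lambda_{\max}(-G^\top X). \tag{2}$$
Since $-G^\top$ has the same law as $G$, the two terms play symmetric roles.

We call $Gz$ a *right product* and $-G^\top z$ a *left product*. After one call at the maximally mixed states, linearity lets each further call supply one product of each kind, at arbitrary points of $\mathcal E$.

### 2.2 Gaussian Matrices

A *standard Gaussian* in $\mathcal E$ has covariance $\mathrm{Id}/D$. It is a GUE matrix. Let $\Lambda(X)\in L^2(0,1)$ be the increasing quantile function of the spectrum of $X$. The map $\Lambda$ is $1$-Lipschitz by the Hoffman–Wielandt inequality. Let $\Lambda_{sc}$ be the quantile function of the semicircle law on $[-2,2]$.

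From now on, $o(1)$ denotes a quantity that tends to zero in probability as $d\to\infty$, with all other parameters fixed. For matrices this refers to the operator norm. "With high probability" means with probability $1-o(1)$. The letter $C$ denotes absolute constants, and subscripts show any other dependence. We use the following standard facts [23, 24].

- **(G1)** A standard Gaussian $w$ satisfies $\|w\|_\infty\to2$ and $\|\Lambda(w)-\Lambda_{sc}\|\to0$ in mean. Also $\Pr(\|G\|>3)\le e^{-D/2}$.
- **(G2)** A real $L$-Lipschitz function of independent standard Gaussians has variance at most $L^2/D$. It exceeds its mean by $t$ with probability at most $e^{-Dt^2/2L^2}$. By polarization, $\langle f,f'\rangle=\mathbb E\langle f,f'\rangle+o(1)$ for $\mathcal E$-valued $O(1)$-Lipschitz functions of bounded mean-square norm.
- **(G3)** Let $x\in\mathcal E$ and $\mathcal A:\mathcal E\to\mathcal E$ have bounded norms and be independent of a standard Gaussian $w$. Then $\langle w,x\rangle=o(1)$ and $\langle w,\mathcal Aw\rangle=\mathrm{Tr}(\mathcal A)/D+o(1)$. For $\mathcal Aw=BwB$ with $B$ Hermitian, $\mathrm{Tr}(\mathcal A)/D=(\mathrm{tr}B)^2$.

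### 2.3 The Rate Function

Define
$$\psi(r)=\frac r2+\frac{32}{\pi^2}\sum_{m=1,3,5,\dots}\frac{r^{m-1}}{(m^2-4)^2},\qquad r\in[0,1].$$

**Lemma 1 (Rate Function).** *If $w,\tilde w$ are standard Gaussians with correlation $r$, then $2\,\mathbb E\langle w_+,\tilde w_+\rangle\to\psi(r)$. Moreover $\psi(1)=1$, $\psi'(1)=\kappa$, and*
$$\tfrac12(1-r)\le1-\psi(r)\le\kappa(1-r). \tag{3}$$

*Proof.* The polynomials $e_n(2\cos\theta)=\sin((n+1)\theta)/\sin\theta$ are orthonormal for the semicircle law. Voiculescu's theorem and the free Mehler formula give $\mathbb E\langle e_n(w),e_l(\tilde w)\rangle\to\delta_{nl}r^n$ [23, 25]. Approximating $x_+$ by polynomials in $L^2$ of the semicircle law, we get $\mathbb E\langle w_+,\tilde w_+\rangle\to\sum_nf_n^2r^n$, where
$$f_n=\frac2\pi\int_0^{\pi/2}\sin2\theta\,\sin((n+1)\theta)\,d\theta .$$
Here $f_1=1/2$, the other odd coefficients vanish, and $|f_{m-1}|=4/(\pi|m^2-4|)$ for odd $m$. This proves the limit.

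Parseval's identity gives $\psi(1)=1$, that is, $\sum_{m\text{ odd}}(m^2-4)^{-2}=\pi^2/64$. By telescoping,
$$\sum_{m\text{ odd}}\frac m{(m^2-4)^2}=\frac18\sum_{m\text{ odd}}\left(\frac1{(m-2)^2}-\frac1{(m+2)^2}\right)=\frac14 .$$
Hence $\psi'(1)=\frac12+\frac{32}{\pi^2}\big(\frac14-\frac{\pi^2}{64}\big)=\frac8{\pi^2}$. Finally, $\frac12\le\psi'\le\kappa$ on $[0,1]$, which gives (3). $\square$

### 2.4 Gradient Calls as Gaussian Samples

Consider an algorithm that makes a fixed number of products, in a fixed order of sides. Suppose that each query $z_j$ is a unit vector orthogonal to the earlier queries on its own side. Let $R_j$ project onto the span of the earlier queries on the *other* side. Using a private standard Gaussian $\xi_j$, the algorithm can compute
$$w_j=(1-R_j)(\text{answer to }z_j)+R_j\xi_j. \tag{4}$$

**Lemma 2 (Gaussian Samples).** *Each $w_j$ is a standard Gaussian independent of everything the algorithm knew before the $j$-th answer. Uniformly over $Y$ of bounded norm in the span of the right queries,*
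$$GY=\sum_{j\text{ right}}\langle z_j,Y\rangle w_j-\sum_{j\text{ left}}\langle w_j,Y\rangle z_j+o(1). \tag{5}$$

*Proof.* Given the past, the block of $G$ between the orthogonal complements of the two query spans still has independent $\mathcal N(0,1/D)$ entries. This follows by induction from rotational invariance, and it gives the first claim.

Let $i$ be a right query and $j<i$ a left query. The vector $z_i$ is orthogonal to the range of $R_j$, so $\langle z_j,Gz_i\rangle=-\langle w_j,z_i\rangle$. Therefore
$$Gz_i=w_i-\sum_{j\text{ left}}\langle w_j,z_i\rangle z_j+\Big[\sum_{j\text{ left},\,j>i}\langle w_j,z_i\rangle z_j-\sum_{j\text{ left},\,j<i}\langle w_i,z_j\rangle z_j\Big].$$
Each coefficient in the bracket has law $\mathcal N(0,1/N^2)$, while $\|z_j\|_\infty\le\sqrt N$. So the bracket is $o(1)$, and (5) follows by linearity. $\square$

## 3 An Algorithm for Random Quantum Zero-Sum Games

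By (2), it suffices to find $Y\in\mathcal S$ with $\lambda_{\max}(GY)$ small. The procedure below does this with alternating left and right products. We run one copy on $G$ and another on $-G^\top$. At each step the two copies need products of opposite kinds, so one gradient call serves both.

Set $r_{-1}=r_0=0$ and $r_j=\psi(r_{j-1})$ for $j\ge1$. By (3), the $r_j$ increase strictly for $j\ge0$, and $1-r_j\le\kappa^j$. Put $c_j=\sqrt{r_j-r_{j-2}}$. For a parameter $\zeta\in(0,1/20)$, put
$$\nu=(\tfrac12+\zeta)^2,\qquad\mu=1-\nu,\qquad\gamma=\sqrt{\nu/\mu}<\tfrac23 .$$

> **Algorithm 1: Two-Phase Message Passing**
>
> **Parameters:** an even $k\ge4$, an integer $m\ge1$, and $\zeta$.
>
> **Queries:** At step $j$, orthonormalize the candidate $\hat z_j$ against the earlier queries of the same parity to get $z_j$. Take a left product if $j$ is odd and a right product if $j$ is even. Compute $w_j$ by (4).
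>
> **Phase I.** Set $W_{-1}=W_0=M_{-1}=M_0=0$. For $j=1,\dots,k$, with $\xi$ a standard Gaussian, set
> $$M_j=\sqrt2\,\mathbb E_\xi\big(W_{j-1}+\sqrt{1-r_{j-1}}\,\xi\big)_+,\qquad\hat z_j=\frac{M_j-M_{j-2}}{c_j},\qquad W_j=W_{j-2}+c_jw_j .$$
>
> **Subspaces.** Let $S=\mathbb E_\xi\big(W_{k-2}+\sqrt{1-r_{k-2}}\,\xi\big)_-$. Let $\Pi$ and $\Pi'$ project onto the lowest $\lceil(\frac12+\zeta)N\rceil$ eigenvectors of $S$ and $M_k$, respectively. Define $\mathcal Pw=\Pi w\Pi$ and $\mathcal Tw=w-\Pi'w\Pi'$.
>
> **Phase II.** For $j=k+1,\dots,k+2m$, set $\hat z_j=\mathcal Pw_{j-1}/\sqrt\nu$ if $j$ is odd, and $\hat z_j=\mathcal Tw_{j-1}/\sqrt\mu$ if $j$ is even.
>
> **Return.** Form $\hat Y=M_k+c_k\sum_{i=1}^m\gamma^i\hat z_{k+2i}$. Add the least nonnegative multiple of $I$ that makes it positive semidefinite, and rescale it into $\mathcal S$.

If a candidate lies in the span of the earlier queries of its parity, any admissible query may be used instead.

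## 4 Convergence Analysis

We now prove Theorem 1(a).

### 4.1 The Residual

**Lemma 3 (Residual Formula).** *We have $G\hat Y=-S+\Delta+o(1)$, where*
$$\Delta=c_k\sum_{i=0}^{m-1}\gamma^i(1-\mathcal P)w_{k+2i}+c_k\gamma^mw_{k+2m}.$$

*Proof.* By Lemma 2, the $w_j$ are independent standard Gaussians, so $W_j$ is $\sqrt{r_j}$ times a standard Gaussian. Since $c_{j+1}^2+1-r_{j+1}=1-r_{j-1}$, we have
$$\mathbb E[M_{j+2}\mid w_1,\dots,w_{j-1}]=M_j\qquad(j\ge1).$$
By Lemma 1, $\mathbb E\|M_j\|^2\to\psi(r_{j-1})=r_j$. Each $M_j$ is a Lipschitz function of the samples. So (G2) gives $\langle M_i,M_j\rangle=r_{\min(i,j)}+o(1)$ for $i,j$ of equal parity.

The Phase I candidates of each parity are therefore asymptotically orthonormal. By (G3), this remains true when the Phase II candidates are included. All candidates have bounded operator norm with high probability, so $z_j=\hat z_j+o(1)$. Also, $\hat Y$ lies in the span of the right queries, so we may evaluate (5).

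The first sum in (5) is $W_k+c_k\sum_{i=1}^m\gamma^iw_{k+2i}+o(1)$.

For the second sum, take an odd $j<k$. The matrix $w=W_{k-1}+\sqrt{1-r_{k-1}}\,\xi$ is a standard Gaussian, and $w_j-c_jw$ is independent of it. Hence
$$\mathbb E\langle w_j,M_k\rangle=\sqrt2\,c_j\,\mathbb E\langle w,w_+\rangle=c_j/\sqrt2 .$$
By (G2) and (G3), $\langle w_j,\hat Y\rangle=c_j/\sqrt2+o(1)$. These indices contribute $M_{k-1}/\sqrt2+o(1)$.

For $j=k+2i-1$, (G3) gives $\langle w_j,\hat Y\rangle=c_k\gamma^i\sqrt\mu+o(1)$. This index contributes $c_k\gamma^{i-1}\mathcal Pw_{k+2i-2}+o(1)$.

Finally, $W_k-M_{k-1}/\sqrt2=c_kw_k-S$. Collecting terms proves the lemma. $\square$

### 4.2 From the Residual to the Duality Gap

**Lemma 4 (Tangent Perturbations).** *Let $A\succeq\tau(I-\Pi)$, where $\Pi$ is a projector and $\tau>0$. If $H$ is Hermitian and $\|H\|_\infty\le s\le\tau/2$, then*
$$A+H\succeq-\big(\|\Pi H\Pi\|_\infty+2s^2/\tau\big)I .$$

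*Proof.* Split a vector as $x_0+x_1$, with $x_0$ in the range of $\Pi$ and $x_1$ in its kernel. The quadratic form is at least $\frac\tau2|x_1|^2-2s|x_0||x_1|-\|\Pi H\Pi\|_\infty|x_0|^2$. Now minimize over $|x_1|$. $\square$

*Proof of Theorem 1(a).* In the norm $\|\cdot\|$, the matrices $M_k$ and $S$ lie within $C\kappa^{k/2}$ of $\sqrt2(W_{k-1})_+$ and $(W_{k-2})_-$, respectively. By (G1), there is $\tau=\tau(\zeta)>0$ such that, for $k$ large in terms of $\zeta$, with high probability
$$M_k\succeq\tau(I-\Pi'),\qquad S\succeq\tau(I-\Pi).$$
With high probability we also have $\|w_j\|_\infty\le3$ for all $j$. Hence
$$\|\hat Y-M_k\|_\infty+\|\Delta\|_\infty\le Cc_k,\qquad\Pi'(\hat Y-M_k)\Pi'=0,\qquad\|\Pi\Delta\Pi\|_\infty\le3c_k\gamma^m .$$
For large $k$, Lemmas 3 and 4 give
$$\hat Y\succeq-C_\zeta c_k^2I,\qquad G\hat Y\preceq C_\zeta(c_k^2+c_k\gamma^m)I .$$
Moreover, $\|GI\|_\infty\le3$ with high probability, and $\mathrm{tr}\,\hat Y\to\sqrt2\cdot\frac4{3\pi}>\frac12$. Since $c_k^2\le\kappa^{k-2}$, the returned $Y\in\mathcal S$ satisfies
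$$\lambda_{\max}(GY)\le C_\zeta\big(\kappa^k+\kappa^{k/2}\gamma^m\big).$$
This is at most $\epsilon/2$ for
$$k=\frac{\ln(1/\epsilon)}{\ln(1/\kappa)}+O_\zeta(1),\qquad m=\frac{\ln(1/\epsilon)}{\ln(\mu/\nu)}+O_\zeta(1).$$
The two copies together achieve $\Gamma\le\epsilon$ with $k+2m+1$ calls. As $\zeta\to0$, we have $\mu/\nu\to3$. $\square$

## 5 A Matching Lower Bound

We now prove Theorem 1(b). If $\Gamma(X,Y)\le\epsilon$, then one of the two terms in (2) is at most $\epsilon$. By symmetry, it suffices to show that the output satisfies $GY\preceq\epsilon I$ with probability $o(1)$.

Add one final call at the output, and let $T$ be the total number of calls. We may assume that call $k$ consists of a right query $q_k$ and a left query $p_k$, and that each family is orthonormal. Let $g_k$ and $h_k$ be the corresponding samples (4). The queries $p_k,q_k$ are chosen before call $k$, so they are independent of all samples with index at least $k$.

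### 5.1 Uniform Gaussian Estimates

Put $\varphi(\sigma)=\sqrt{1-\psi(1-\sigma^2)}$. By Lemma 1, $\varphi(\sigma)\ge\sigma/\sqrt2$, and $\varphi(\sigma)/\sigma\to\sqrt\kappa$ as $\sigma\to0$. For small $\zeta>0$, fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported on $[\zeta,4]$ and equals $1$ on $[2\zeta,3]$.

**Lemma 5 (Uniform Estimates).** *Fix $k\le T$. Let $(w_j)$ be either $(g_j)$ or $(h_j)$, and let $L$ be the span of either $p_1,\dots,p_k$ or $q_1,\dots,q_k$. For a unit vector $a\in\mathbb R^T$, write*
$$w'=\sum_{j<k}a_jw_j,\qquad w''=\sum_{j\ge k}a_jw_j,\qquad w=w'+w'',\qquad\sigma^2=\sum_{j\ge k}a_j^2 .$$
*The following hold up to $o(1)$ errors that are uniform in $a$.*

*(i) $\|w_\pm\|=1/\sqrt2$, $\|w''\|=\sigma$, and $\|w''\|_\infty=2\sigma$.*

*(ii) $\mathrm{dist}(\sqrt2\,w_+,L)\ge\varphi(\sigma)$.*

*(iii) Let $\sigma\le\frac12$ and $B=\chi(\pm w')$. Then $w''$ and $Bw''B$ are orthogonal to $L$, $w'$ and $I$, and*
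$$\langle w'',Bw''B\rangle=\sigma^2(\mathrm{tr}B)^2,\qquad\|Bw''B\|=\sigma\,\mathrm{tr}B^2 .$$
*Both $\mathrm{tr}B$ and $\mathrm{tr}B^2$ lie in $[\frac12-C\zeta,\frac12]$. Finally, $B^2\preceq C_\zeta(w_\pm+\sigma^2I)$.*

*Proof.* By Fourier inversion and Duhamel's formula, $\chi$ is $C_\zeta$-Lipschitz for the operator norm. On the event that all $\|w_j\|_\infty\le3$, every quantity above is continuous in $a$, uniformly in $d$. A finite net therefore reduces the lemma to a fixed $a$.

For fixed $a$, part (i) follows from (G1). Part (iii) follows from (G1) and (G3), together with
$$B^2\preceq2\chi(\pm w)^2+2\big(B-\chi(\pm w)\big)^2\preceq2w_\pm/\zeta+C_\zeta\|w''\|_\infty^2I .$$

For (ii), let $M$ be the conditional mean of $\sqrt2\,w_+$ given everything before call $k$, and let $V=\sqrt2\,w_+-M$. Conditionally, $V$ is centered and Lipschitz. By the variance bound in (G2), its projection on $L+\mathbb RM$ has norm $o(1)$. Thus $\mathrm{dist}(\sqrt2\,w_+,L)\ge\|V\|-o(1)$. By Lemma 1 and (G2), $\|V\|^2\to1-\psi(1-\sigma^2)$. $\square$

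Because the errors are uniform, we may apply Lemma 5 to coefficients that depend on the entire run. For the rest of this section, we work on an event of high probability on which all $o(1)$ errors are negligible compared with $\epsilon^2$. We also suppose that $GY\preceq\epsilon I$.

### 5.2 The Shape of an Approximate Solution

Let $y=Y/\|Y\|=\sum_ja_jq_j$. Since $\|Y\|\ge\mathrm{tr}Y=1$, we have $Gy\preceq\epsilon I$. By (5), $Gy=g-x+o(1)$, where
$$g=\sum_ja_jg_j,\qquad x=\sum_j\langle h_j,y\rangle p_j .$$
So $S:=2\epsilon I+x-g\succeq0$. Put $\ell=\|x\|$. Then
$$(\ell+2\epsilon)^2\ge\|g+S\|^2=\|g_+\|^2+2\langle g_+,S\rangle+\|S-g_-\|^2 .$$
In particular, $\ell>0$ for small $\epsilon$. Put $b_j=\langle h_j,y\rangle/\ell$ and $h=\sum_jb_jh_j$. Then $b$ is a unit vector, and
$$\ell=\langle h,y\rangle=\|h_+\|-\frac{\|h_+\|}2\Big\|y-\frac{h_+}{\|h_+\|}\Big\|^2-\langle h_-,y\rangle .$$
Both $\|g_+\|$ and $\|h_+\|$ equal $1/\sqrt2+o(1)$. Also $x-g_+=S-g_--2\epsilon I$. Comparing the two displays gives
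$$\big|\ell-\tfrac1{\sqrt2}\big|+\|x-g_+\|^2+\|y-\sqrt2\,h_+\|^2+\langle g_+,S\rangle+\langle h_-,y\rangle\le C\epsilon. \tag{6}$$

### 5.3 Progress per Call

Let $\sigma_k^2=\sum_{j\ge k}a_j^2$ and $\rho_k^2=\sum_{j\ge k}b_j^2$. These tails are distances:
$$\sigma_{k+1}=\mathrm{dist}\big(y,\mathrm{span}(q_1,\dots,q_k)\big),\qquad\ell\rho_{k+1}=\mathrm{dist}\big(x,\mathrm{span}(p_1,\dots,p_k)\big).$$
Lemma 5(ii) and (6) immediately give
$$\rho_{k+1}\ge\varphi(\sigma_k)-C\sqrt\epsilon,\qquad\sigma_{k+1}\ge\varphi(\rho_k)-C\sqrt\epsilon. \tag{7}$$
These bounds say nothing below the scale $\sqrt\epsilon$. The next lemma takes over there.

**Lemma 6 (Progress in the Tangent Regime).** *For $\sigma_k\le\frac12$ and for $\rho_k\le\frac12$, respectively,*
$$\rho_{k+1}\ge\big(\sqrt{1/2}-C\zeta\big)\sigma_k-C_\zeta(\epsilon+\sigma_k^2),\qquad\sigma_{k+1}\ge\big(\sqrt{2/3}-C\zeta\big)\rho_k-C_\zeta(\epsilon+\rho_k^2).$$

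*Proof.* For the first bound, we may assume $\sigma:=\sigma_k\ge\epsilon$. Split $g=g'+g''$ as in Lemma 5. Let $B=\chi(g')$, and test $x=g+S-2\epsilon I$ against $V=Bg''B$. By Lemma 5 and (6),
$$|\langle S,V\rangle|\le\mathrm{tr}(B^2S)\,\|g''\|_\infty\le C_\zeta(\epsilon+\sigma^2)\sigma .$$
Therefore $\langle x,V\rangle\ge(\frac14-C\zeta)\sigma^2-C_\zeta(\epsilon+\sigma^2)\sigma$. On the other hand, $V$ is asymptotically orthogonal to $p_1,\dots,p_k$, and $\|V\|\le\sigma/2+o(1)$. So $\langle x,V\rangle\le\ell\rho_{k+1}\sigma/2+o(1)$. Divide by $\ell\sigma/2$ and use (6).

For the second bound, assume $\rho:=\rho_k\ge\epsilon$ and split $h=h'+h''$. Let $B=\chi(-h')$, and test $y$ against $V=h''-Bh''B$. By the definition of $b$, we have $\langle y,h''\rangle=\ell\rho^2$. As before,
$$|\langle y,Bh''B\rangle|\le\mathrm{tr}(B^2y)\,\|h''\|_\infty\le C_\zeta(\epsilon+\rho^2)\rho .$$
Moreover,
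$$\|V\|^2=\rho^2\big(1-2(\mathrm{tr}B)^2+(\mathrm{tr}B^2)^2\big)+o(1)\le(\tfrac34+C\zeta)\rho^2 .$$
Since $\langle y,V\rangle\le\sigma_{k+1}\|V\|+o(1)$ and $\ell=1/\sqrt2+O(\epsilon)$, the bound follows. $\square$

*Proof of Theorem 1(b).* For odd $k$, let $u_k=\sigma_k$ and $\lambda_k=\sqrt{1/2}$. For even $k$, let $u_k=\rho_k$ and $\lambda_k=\sqrt{2/3}$. Then $u_1=1$, $u_{T+1}=0$, and $\lambda_k\lambda_{k+1}=3^{-1/2}$.

Fix a small $\delta'>0$. Choose $\zeta$ small, then $u_*\in(0,\frac12)$ small, then $K$ large, all depending only on $\delta'$. For small $\epsilon$, (7) and Lemma 6 give:

- if $u_k>u_*$, then $u_{k+1}\ge u_*/2$;
- if $K\sqrt\epsilon\le u_k\le u_*$, then $u_{k+1}\ge e^{-\delta'}\sqrt\kappa\,u_k$;
- if $K\epsilon\le u_k\le u_*$, then $u_{k+1}\ge e^{-\delta'}\lambda_ku_k$.

Follow the sequence after the last index at which $u_k>u_*$. It starts at or above $u_*/2$, stays at most $u_*$, and ends at $0$. The second rule limits how fast it can fall below $K\sqrt\epsilon$, and at that moment it is still at least $K\sqrt\epsilon/2$. The third rule then limits how fast it can fall below $K\epsilon$. Together they give
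$$T\ge\frac{\frac12\ln(1/\epsilon)}{\frac12\ln(1/\kappa)+\delta'}+\frac{\frac12\ln(1/\epsilon)}{\frac14\ln3+\delta'}-O_{\delta'}(1).$$
For small $\delta'$ and $\epsilon$, this exceeds $(c_*-\delta)\ln(1/\epsilon)+1$, a contradiction. $\square$

## 6 Last-Iterate Convergence of OMEG

We now prove Theorem 2. In the rescaled variables, OMEG with step size $\eta=1/9$ starts at $\Psi_0=\Phi_0=(I,I)$ and iterates
$$\Psi_{t+1}=\mathrm{Proj}_{\mathcal S^2}\big(\Phi_t+\eta\mathcal F(\Psi_t)\big),\qquad\Phi_{t+1}=\mathrm{Proj}_{\mathcal S^2}\big(\Phi_t+\eta\mathcal F(\Psi_{t+1})\big).$$
Let $\Psi^*=(X^*,Y^*)$ be an equilibrium, and let $v=\langle X^*,GY^*\rangle$. Its slack matrices are
$$S_A^*=vI-GY^*\succeq0,\qquad S_B^*=G^\top X^*-vI\succeq0 .$$
They satisfy $S_A^*X^*=S_B^*Y^*=0$.

### 6.1 Three Geometric Properties

**Lemma 7 (Curvature).** *Let $A,A^*,Z\succeq0$, with $A^*Z=0$ and $\mathrm{tr}A\le C_0$. Let $Q$ project onto eigenvectors of $Z$ whose eigenvalues are at least $\tau>0$, and put $\Delta=A-A^*$. There is a matrix $H$ of rank at most $N/100$, with $\|H\|\le\|\Delta\|$, such that*
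$$\|\Delta-(I-Q)\Delta(I-Q)-H-H^\dagger\|\le20\sqrt{C_0\langle A,Z\rangle/\tau}.$$

*Proof.* We have $\Delta-(I-Q)\Delta(I-Q)=J+J^\dagger$ for $J=(I-Q/2)\Delta Q$. Let $P$ be the spectral projector of $A$ for eigenvalues above $100C_0$. Its rank is at most $N/100$. Put $H=(I-Q/2)P\Delta Q$. Since $\Delta Q=AQ$,
$$\|J-H\|^2\le\|(I-P)AQ\|^2\le100C_0\,\mathrm{tr}(QA)\le100C_0\langle A,Z\rangle/\tau.\qquad\square$$

Let $\Lambda_+=\max(\Lambda_{sc},0)$, so that $\int\Lambda_+=4/(3\pi)$ and $\int\Lambda_+^2=1/2$. The next lemma is proved in Appendix A.

**Lemma 8 (Equilibrium Spectra).** *For every $\omega>0$ there is $c>0$ such that, for large $d$, the following holds for all equilibria with probability at least $1-e^{-cD}$. We have $|v|\le\omega$. The functions $\Lambda(X^*)$ and $\Lambda(Y^*)$ lie within $\omega$ of $\frac{3\pi}4\Lambda_+$. The functions $\Lambda(S_A^*)$ and $\Lambda(S_B^*)$ lie within $\omega$ of $\frac{3\pi}{4\sqrt2}\Lambda_+$.*

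In particular, by complementarity the equilibrium states have rank $(\frac12+o(1))N$. Taking $\omega$ to be a small constant gives three facts that we use below:

- $|v|\le1$;
- $\|X^*\|,\|Y^*\|\le2$;
- each of $X^*,Y^*,S_A^*,S_B^*$ has at least $0.4N$ eigenvalues above an absolute constant $\tau>0$.

For a unitary $V$ and $R\ge1$, let $\mathcal M_V$ be the set of matrices $A+H+H^\dagger$ with the following properties. The matrix $A$ is Hermitian and supported on the span of the first $\lfloor0.6N\rfloor$ columns of $V$. The matrix $H$ has rank at most $N/100$. Both have norm at most $R$. The next lemma is proved in Appendix B.

**Lemma 9 (Transversality).** *For every $R\ge1$ there is $\theta>0$ such that, for large $d$, with probability at least $1-2e^{-D/2}$, no configuration satisfies all of the following.*

- *The matrices $X,S_A\in\mathcal E$ are diagonal in a basis $V_A$, and $Y,S_B\in\mathcal E$ are diagonal in a basis $V_B$. These four matrices and the scalars $v,a$ have norm at most $R$.*
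- *$B\in\mathcal M_{V_B}$ and $B'\in\mathcal M_{V_A}$.*
- *$\|X\|,\|Y\|\ge1$ and $\mathrm{dist}(B,\mathbb RY)\ge\frac14$.*
- *Each of $GY+S_A-vI$, $\;G^\top X-S_B-vI$ and $GB+B'-aI$ has norm at most $\theta$.*

From now on we assume that $\|G\|\le3$, that Lemma 8 holds, and that Lemma 9 holds for both $G$ and $-G^\top$. The value of $R$ is a large absolute constant fixed by the next proof.

### 6.2 A Dimension-Free Error Bound

**Proposition 1 (Error Bound).** *There is an absolute $c_0>0$ with the following property. Let $\Psi\in\mathcal S^2$ satisfy $\|\Psi-\Psi^*\|\le4$. If $\mathcal F(\Psi)-\xi$ lies in the normal cone of $\mathcal S^2$ at $\Psi$, then $\|\xi\|\ge c_0\|\Psi-\Psi^*\|$.*

*Proof.* Write $\Psi=(X,Y)$ and $\rho=\|\Psi-\Psi^*\|$. Suppose that $\|\xi\|<c_0\rho$, where $c_0\le1$. The normal cone condition says that
$$GY+S_A-aI=\xi_1,\qquad-G^\top X+S_B-bI=\xi_2,$$
for some scalars $a,b$ and some $S_A,S_B\succeq0$ with $S_AX=S_BY=0$. Let $\Delta$ denote differences from the equilibrium values, where $a^*=v$ and $b^*=-v$. Then
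$$G\Delta Y+\Delta S_A-\Delta a\,I=\xi_1,\qquad-G^\top\Delta X+\Delta S_B-\Delta b\,I=\xi_2. \tag{8}$$
Pair these equations with the traceless matrices $\Delta X$ and $\Delta Y$, and add. The terms containing $G$ cancel, leaving
$$\langle X,S_A^*\rangle+\langle S_A,X^*\rangle+\langle Y,S_B^*\rangle+\langle S_B,Y^*\rangle\le c_0\rho^2. \tag{9}$$
All four terms are nonnegative. Since $a=\langle X,GY-\xi_1\rangle$, we have $|\Delta a|\le C\rho$. By (8), $\|\Delta S_A\|\le C\rho$, and hence $\mathrm{tr}S_A\le C$.

By symmetry, assume $\|\Delta Y\|\ge\rho/\sqrt2$. Let $V_A$ diagonalize $X^*$ and $S_A^*$, with the top $\lceil0.4N\rceil$ eigenvectors of $X^*$ listed last. Let $V_B$ diagonalize $Y^*$ and $S_B^*$, with the top $\lceil0.4N\rceil$ eigenvectors of $S_B^*$ listed last.

Apply Lemma 7 to $(Y,Y^*,S_B^*)$ and to $(S_A,S_A^*,X^*)$, and use (9). For an absolute $R$, we obtain $B\in\mathcal M_{V_B}$ and $B'\in\mathcal M_{V_A}$ within $C\sqrt{c_0}$ of $\Delta Y/\|\Delta Y\|$ and $\Delta S_A/\|\Delta Y\|$, respectively. By (8),
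$$\Big\|GB+B'-\frac{\Delta a}{\|\Delta Y\|}I\Big\|\le C\sqrt{c_0}.$$
A traceless unit vector $u$ satisfies $\langle u,Y^*\rangle^2=\langle u,Y^*-I\rangle^2\le\|Y^*\|^2-1$. So its distance from $\mathbb RY^*$ is at least $1/\|Y^*\|\ge\frac12$. For small $c_0$, the equilibrium together with $B$ and $B'$ is therefore a configuration excluded by Lemma 9. $\square$

Taking $\xi=0$ shows that $\Psi^*$ is isolated. The set of equilibria is convex, so $\Psi^*$ is unique.

### 6.3 Linear Convergence

*Proof of Theorem 2.* Put $p_t=\|\Psi_{t+1}-\Phi_t\|$, $q_t=\|\Psi_t-\Phi_t\|$ and $E_t=\|\Phi_t-\Psi^*\|^2+q_t^2$. Adding the optimality conditions of the two projections, and using $\langle\mathcal F(\Psi),\Psi-\Psi^*\rangle\le0$, gives the standard inequality
$$E_{t+1}\le\|\Phi_t-\Psi^*\|^2-p_t^2+2\eta\langle\mathcal F(\Psi_{t+1})-\mathcal F(\Psi_t),\Phi_{t+1}-\Psi_{t+1}\rangle .$$
We have $\eta\|\mathcal F(\Psi_{t+1})-\mathcal F(\Psi_t)\|\le(p_t+q_t)/3$. Projections are nonexpansive, so $q_{t+1}$ obeys the same bound. The last term above is thus at most $\frac49(p_t^2+q_t^2)$, and
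$$E_{t+1}\le E_t-\tfrac59(p_t^2+q_t^2).$$
Since $E_0\le6$, every iterate satisfies $\|\Psi_t-\Psi^*\|^2\le2E_t\le12$.

Proposition 1 therefore applies at $\Psi_{t+1}$, with
$$\xi=\mathcal F(\Psi_{t+1})-\mathcal F(\Psi_t)-(\Phi_t-\Psi_{t+1})/\eta .$$
As $\|\xi\|\le12(p_t+q_t)$, we obtain $E_t\le C(p_t^2+q_t^2)$. Hence $E_t$ decreases geometrically at an absolute rate. Finally, the duality gap is
$$\frac{\Gamma(\Psi_t)}N\le\frac{\|G\Delta Y\|_\infty+\|G^\top\Delta X\|_\infty}N\le\frac{C\|\Psi_t-\Psi^*\|}{\sqrt N}.\qquad\square$$

## 7 Discussion

The curvature of the spectraplex can destroy linear convergence on particular games [4]. On Gaussian games it makes the equilibrium well conditioned uniformly in the number of qubits, and it determines the optimal rate. Several questions remain.

1. **Other Ensembles.** Beyond Conjecture 1, it is open how the optimal constant changes when the players hold different numbers of qubits.
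2. **Joint Limits.** Theorem 1 takes $d\to\infty$ before $\epsilon\to0$. Theorem 2 covers every $\epsilon$, but needs $O(d+\log(1/\epsilon))$ calls to reach gap $\epsilon2^{-d}$. How small can $\epsilon$ be, in terms of $d$, before $c_*$ stops being the right constant?
3. **The Rate of OMEG.** The net argument behind Theorem 2 gives a very small constant $c$. The true rate of OMEG, and its distance from optimality, are unknown.

## Appendix A: The Spectrum of the Equilibrium

*Proof of Lemma 8.* We use Gordon's comparison inequality [22] in the following form. Let $\mathcal K$ be a compact set of pairs $(y,s)$ with $\|y\|=1$, and let $g,h$ be independent standard Gaussians. For every real $t$,
$$\Pr\Big(\min_{\mathcal K}\|Gy+s\|<t\Big)\le2\Pr\Big(\min_{\mathcal K}\big(\|g+s\|-\langle h,y\rangle\big)<t\Big). \tag{10}$$
This is Gordon's theorem for the processes $\langle u,Gy\rangle+g_0$ and $\langle g,u\rangle-\langle h,y\rangle$, over unit vectors $u$ and with thresholds $t-\langle u,s\rangle$. Here $g_0\sim\mathcal N(0,1/D)$ is independent of $G$, and restricting to $g_0\le0$ costs the factor $2$.

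Given $\omega\in(0,1)$, let $\mathcal K$ consist of all $y,s\succeq0$ with $\|y\|=1$, $\|s\|\le4$ and
$$\|\Lambda(y)-\sqrt2\Lambda_+\|+\|\Lambda(s)-\Lambda_+\|\ge\omega .$$
For $y,s\succeq0$ with $\|y\|=1$,
$$\|g+s\|-\langle h,y\rangle\ge\sqrt{\|g_+\|^2+\|s-g_-\|^2}-\|h_+\|+\frac{\|h_+\|}2\Big\|y-\frac{h_+}{\|h_+\|}\Big\|^2 .$$
By (G1) and (G2), $\Lambda(g)$ and $\Lambda(h)$ lie within any fixed distance of $\Lambda_{sc}$, except with probability $e^{-\Omega(D)}$. Since $\Lambda$ is $1$-Lipschitz, the right side is then at least some $t(\omega)>0$ throughout $\mathcal K$. By (10), with probability $1-e^{-\Omega(D)}$, no pair in $\mathcal K$ has $\|Gy+s\|<t(\omega)$. The same holds for $-G^\top$.

We use this statement at $\omega$ and at a much smaller $\omega_1$, on the event $\|G\|\le3$. By symmetry, assume $v\le0$.

Take $y=Y^*/\|Y^*\|$ and $s=-Gy\succeq0$. Then $\Lambda(y)$ and $\Lambda(s)$ lie within $\omega_1$ of $\sqrt2\Lambda_+$ and $\Lambda_+$. Since $\mathrm{tr}Y^*=1$, this gives $\|Y^*\|=3\pi/(4\sqrt2)+O(\omega_1)$. We have $s\succeq(|v|/\|Y^*\|)I$, and $\Lambda_+$ vanishes on $(0,\frac12)$, so $|v|=O(\omega_1)$. This proves the claims about $v$, $Y^*$ and $S_A^*=vI+\|Y^*\|s$.

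Now take $y=X^*/\|X^*\|$ and $s=S_B^*/\|X^*\|$. For small $\omega_1$, we have $\|-G^\top y+s\|\le|v|<t(\omega)$. The claims about $X^*$ and $S_B^*$ follow in the same way, with errors $O(\omega)$. Rescaling $\omega$ completes the proof. $\square$

## Appendix B: Transversality

*Proof of Lemma 9.* We first count real parameters.

- Each basis is $e^{iA}$ for a Hermitian $A$ with $\|A\|_\infty\le\pi$. This uses $D$ parameters, and the exponential is $1$-Lipschitz in operator norm.
- The four spectra and the two scalars use $4N+2$ parameters.
- An element of $\mathcal M_V$ uses at most $0.36D$ parameters for its block. Its low-rank part is a product of an $N\times\lfloor N/100\rfloor$ contraction and a matrix of bounded normalized Frobenius norm. This uses at most $0.04D$ more.

The total is at most $2.8D+4N+2\le2.9D$ for large $d$. The tuple
$$(X,\;Y,\;B,\;vI-S_A,\;vI+S_B,\;aI-B')$$
is a $C_R$-Lipschitz function of these parameters. They range over a ball of radius $C_R$ in the norm given by the maximum of the norms just used.

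By the volumetric bound, the tuples that satisfy the first three conditions have a $\theta$-net of size $(C_R/\theta)^{2.9D}$, which we choose among such tuples. If $\|G\|\le3$ and some tuple satisfies the fourth condition, then some net point satisfies it with $5\theta$ in place of $\theta$.

Fix a net point. Let $x=X/\|X\|$, let $R_x$ project onto $x$, and let $y,y'$ be the Gram–Schmidt basis of the pair $Y,B$. The vectors
$$G^\top x,\qquad(1-R_x)Gy,\qquad(1-R_x)Gy'$$
are independent. Together they have $3D-2$ independent $\mathcal N(0,1/D)$ coordinates. By the third condition, the fourth confines each of these vectors to a fixed ball of radius $C_R\theta$. Bounding the Gaussian density by its maximum, this has probability at most $(C_R\theta)^{3D-2}$.

The union bound is $C_R^D\,\theta^{0.1D-2}$, which is at most $e^{-D}$ for small $\theta$ and large $d$. Adding $\Pr(\|G\|>3)\le e^{-D/2}$ completes the proof. $\square$
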